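# Mixtures of Subcubes Without Conditioning: A Short Proof and a Proper Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Moitra proved that a mixture of $k$ subcubes of $\{0,1\}^n$ can be learned to total variation distance $\epsilon$ in time $O_k(n^{O(\log k)}\,\mathrm{poly}(1/\epsilon))$, from a number of samples polylogarithmic in $n$. We give a short, self-contained proof of this theorem. Our algorithm guesses the centers on a few coordinates, fits the other parameters, and tests the low-degree moments. When a correct guess fails the test, the violated moment contains a coordinate that enlarges a certain subspace of $\mathbb{R}^k$, so fewer than $k$ coordinates ever need to be guessed. The argument also strengthens the theorem: the output has only $k$ components, and the dependence of the running time on $k$ drops from $k^{k^3}$ to $2^{O(k^2)}$.

## 1 Introduction

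### 1.1 Background

A *mixture of $k$ subcubes* is specified by a probability vector $\pi\in\mathbb{R}^k$ and $k$ centers in $\{0,1/2,1\}^n$. It generates a point of $\{0,1\}^n$ in two steps:

1. Select one of the centers at random according to $\pi$.
2. Draw $n$ independent bits whose means are the entries of that center.

The learner sees independent samples and must find a distribution close to the mixture in total variation distance.

This model includes the uniform distribution on the inputs accepted by a $k$-leaf decision tree. Ehrenfeucht and Haussler [EH89] learned such trees in time $n^{O(\log k)}$, and statistical query algorithms cannot improve the order of this exponent [BFJ+94]. If the centers are arbitrary points of $[0,1]^n$, the model becomes a mixture of product distributions. Feldman, O'Donnell and Servedio [FOS08] learned these in time $(n/\epsilon)^{O(k^3)}$ for fixed $k$.

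Chen and Moitra [CM19] introduced mixtures of subcubes and showed that the logarithmic exponent is achievable for them. Their main theorem gives an algorithm that, with probability $1-\delta$, outputs an $\epsilon$-close mixture of $f(k)$ subcubes. It takes time $O_k(n^{O(\log k)}(1/\epsilon)^{O(1)}\log(1/\delta))$ and uses $O_k((\log n/\epsilon)^{O(1)}\log(1/\delta))$ samples, where $O_k$ hides a factor $O(k^{k^3})$.

Later work has treated parameter recovery under separation assumptions [GMRS21], the linear algebra of multilinear moments [GS21], and learning decision tree distributions from conditional samples [BLMT23]. We know of no other proof of the theorem of [CM19].

### 1.2 Our Results and Techniques

Throughout, $n,k\ge2$ and $\epsilon,\delta\in(0,1/2]$. Mixing weights may be zero, so a single subcube is covered by the case $k=2$. The following theorem implies the main theorem of [CM19], including its dependence on $k$.

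**Theorem 1.1.** *There is an algorithm that, given $k,\epsilon,\delta$ and samples from a mixture $\mathcal D$ of $k$ subcubes, outputs with probability at least $1-\delta$ a mixture $\mathcal D'$ of $k$ subcubes with $d_{TV}(\mathcal D,\mathcal D')\le\epsilon$. It uses $k^{O(k)}\epsilon^{-2}\log(n/\delta)$ samples and runs in time*
$$2^{O(k^2)}\,n^{O(\log k)}\,\epsilon^{-2}\log(1/\delta).$$

As in [FOS08, CM19], we view the centers as the columns of an $n\times k$ matrix, guess a few of its rows, and solve for the others. Trying all sets of about $k$ rows would cost $n^{\Theta(k)}$, so the issue is which rows to guess.

We let failed hypotheses decide. For a set $J$ of rows, let $V_J\subseteq\mathbb{R}^k$ be the span of the entrywise products of subsets of those rows. We give a two-step rule that completes the rows in $J$ to a full hypothesis, and prove the following.

**Lemma 1.2 (Informal).** *If the rows in $J$ are correct and the completed hypothesis has the wrong moment on a set $S$, then some $i\in S$ satisfies $\dim V_{J\cup\{i\}}>\dim V_J$.*

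Only sets $S$ of size $O(\log k)$ need to be tested, as Chen and Moitra discovered. We can therefore try every $i\in S$ and all $3^k$ values of its row. The dimension can rise at most $k-1$ times, so the size of the resulting search tree does not depend on $n$.

Using counterexamples to raise a dimension is familiar from automata learning [Ang87, BBB+00], and bounded search trees are a standard tool of parameterized algorithms. Section 3.4 says which ingredients come from [CM19] and [GS21].

### 1.3 Applications

Chen and Moitra applied their theorem to *stochastic decision trees*, in which each internal node either reads an input bit or chooses a child at random. That application carries over.

**Corollary 1.3.** *Given uniformly random inputs labeled by a $k$-leaf stochastic decision tree, one can find with probability $1-\delta$ a classifier whose error is within $\epsilon$ of the Bayes error, with the time and sample bounds of Theorem 1.1.*

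### 1.4 Organization

- Section 2 fixes notation, records a consequence of Cramer's rule, and outlines the argument.
- Section 3 proves Theorem 1.1 and compares the proof with that of [CM19].
- Appendix A proves Corollary 1.3.

## 2 Preliminaries

### 2.1 Notation and Definitions

We apply $t\mapsto 2t-1$ to every coordinate. Samples then lie in $\{-1,1\}^n$, and centers have entries in $\Sigma=\{-1,0,1\}$. Let $\Delta^k$ be the set of probability vectors in $\mathbb{R}^k$. We write $\odot$ for the entrywise product, $|v|$ for the entrywise absolute value, and $\mathbf 1$ for the all-ones vector.

A *realization* of a mixture $\mathcal D$ is a pair $(\pi,m)$, where $\pi\in\Delta^k$ lists the weights and the columns of $m\in\Sigma^{n\times k}$ are the centers. The $i$-th row of $m$ is $m_i\in\Sigma^k$. For $S\subseteq[n]$ put
$$x_S=\prod_{i\in S}x_i,\qquad m_S=\bigodot_{i\in S}m_i\in\Sigma^k,$$
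with $x_\emptyset=1$ and $m_\emptyset=\mathbf 1$. The same notation applies to other matrices. The bits are independent once the center is selected, so the moment of $\mathcal D$ on $S$ is
$$\mathbb E_{\mathcal D}[x_S]=\langle\pi,m_S\rangle .$$
We write $\tilde{\mathbb E}[x_S]$ for the average of $x_S$ over the sample.

After shrinking $\epsilon$ by a factor of at most two, we may assume $1/\epsilon$ is an integer. Our parameters are
$$d=\lfloor\log_{3/2}(2k)\rfloor,\qquad B=(2k)^{2k},\qquad \tau=\frac{\epsilon}{2B},\qquad \eta=\frac{\tau}{15dB^2}.$$

Beyond elementary linear algebra we use two standard facts. First, the average of $N$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$ [Hoe63]. Second, rational linear programs can be solved in time polynomial in their bit length [Kha79].

### 2.2 From a Spanning Set to Its Span

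The following lemma handles all error propagation in the paper.

**Lemma 2.1.** *Let $K\le 2k$, $F\subseteq\Sigma^K$ and $c\in\mathbb{R}^K$. If $|\langle c,f\rangle|\le\gamma$ for all $f\in F$, then $|\langle c,v\rangle|\le B\gamma\|v\|_\infty$ for all $v\in\operatorname{span}F$.*

*Proof.* Choose a basis $f_1,\dots,f_r\in F$ of the span and write $v=\sum_t\alpha_tf_t$. Restrict this equation to $r$ coordinates on which the $f_t$ remain linearly independent. The resulting square system has a nonzero integer determinant, so Cramer's rule gives $|\alpha_t|\le r!\,\|v\|_\infty$. Hence $|\langle c,v\rangle|\le r\cdot r!\,\gamma\|v\|_\infty$, and $r\cdot r!\le r^r\le B$. ∎

### 2.3 Technical Overview

Suppose for this outline that the moments are known exactly, and that we know the true rows $m_j$ for $j\in J$. Let
$$V_J=\operatorname{span}\{m_T:T\subseteq J\}.$$

**Fitting the weights.** The moments inside $J$ need not determine $\pi$. But any $\hat\pi\in\Delta^k$ that matches them agrees with $\pi$ as a linear functional on $V_J$, and we need nothing more.

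**Fitting a row.** Suppose that adding $i\notin J$ to $J$ does not enlarge $V_J$. Then $u=m_i$ lies in $V_J$ and solves
$$\langle\hat\pi,u\odot m_T\rangle=\mathbb E_{\mathcal D}[x_{T\cup\{i\}}]\qquad\text{for all }T\subseteq J.$$
This system may have many solutions, so we *search only inside $V_J$*. The difference $z$ of two solutions in $V_J$ both lies in $V_J$ and is $\hat\pi$-orthogonal to $V_J$. Therefore $\langle\hat\pi,z\odot z\rangle=0$, and we recover $m_i$ on every component that $\hat\pi$ uses.

**Sampling noise.** With approximate moments, $\langle\hat\pi,z\odot z\rangle$ is small instead of zero. We never divide by a weight, so small weights need no separate treatment.

## 3 Properly Learning Mixtures of Subcubes

### 3.1 Certifying a Hypothesis

We first show that a hypothesis can be checked on its moments of degree at most $d$. This fact, and the vanishing product in its proof, are due to Chen and Moitra [CM19, Sections 3.1 and 3.5]. We include a full proof.

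**Lemma 3.1.** *Let $\mathcal D,\mathcal D'$ be mixtures of $k$ subcubes with $|\mathbb E_{\mathcal D}[x_S]-\mathbb E_{\mathcal D'}[x_S]|\le\gamma$ whenever $|S|\le d$. Then $d_{TV}(\mathcal D,\mathcal D')\le B\gamma$.*

*Proof.* Take realizations $(\pi,m)$ and $(\pi',m')$, and set $c=(\pi,-\pi')$ and $g_i=(m_i,m_i')\in\Sigma^{2k}$. The hypothesis says that $|\langle c,g_S\rangle|\le\gamma$ for $|S|\le d$. Let $W=\operatorname{span}\{g_S:|S|\le d\}$.

We claim that $W$ contains every $g_S$. Given $S$ with $|S|>d$, choose $\lambda_i\in\Sigma$ independently and uniformly for $i\in S$. Each of the $2k$ entries of
$$\bigodot_{i\in S}(g_i-\lambda_i\mathbf 1)$$
is nonzero with probability $(2/3)^{|S|}<1/(2k)$. So for some choice of the $\lambda_i$ the whole vector vanishes. Expanding the product then writes $g_S$ as a linear combination of the $g_T$ with $T\subsetneq S$, and the claim follows by induction on $|S|$.

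Now let $A\subseteq\{-1,1\}^n$, and write its indicator function as a multilinear polynomial $\sum_S\beta_Sx_S$. The vector $v=\sum_S\beta_Sg_S\in W$ lists the probabilities of $A$ under the $2k$ subcubes, so $\|v\|_\infty\le1$. By Lemma 2.1,
$$|\mathcal D(A)-\mathcal D'(A)|=|\langle c,v\rangle|\le B\gamma.\qquad∎$$

### 3.2 Completing a Partial Guess

For a hypothesis $(\hat\pi,\hat m)$, define
$$\operatorname{err}(S)=\big|\langle\hat\pi,\hat m_S\rangle-\tilde{\mathbb E}[x_S]\big|.$$
This quantity involves only $\hat\pi$ and the rows indexed by $S$.

> **Algorithm 1: Complete**
>
> Input: a set $J\subseteq[n]$ and rows $\hat m_j\in\Sigma^k$ for $j\in J$.
>
> 1. Choose $\hat\pi\in\Delta^k$ to minimize $\max_{T\subseteq J}\operatorname{err}(T)$.
> 2. For each $i\notin J$, choose $\hat m_i\in\Sigma^k\cap\operatorname{span}\{\hat m_T:T\subseteq J\}$ to minimize $\max_{T\subseteq J}\operatorname{err}(T\cup\{i\})$.
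>
> Output: $(\hat\pi,\hat m)$.

Step 1 is a linear program. Step 2 compares at most $3^k$ candidates for each $i$, and the zero vector is always one of them. Ties are broken arbitrarily.

For the analysis, fix any realization $(\pi,m)$ of $\mathcal D$, and recall that $V_J=\operatorname{span}\{m_T:T\subseteq J\}$. Call the sample *accurate* if
$$\big|\tilde{\mathbb E}[x_R]-\langle\pi,m_R\rangle\big|\le\eta\qquad\text{whenever }|R|\le k+d.$$
The next lemma is the precise form of Lemma 1.2.

**Lemma 3.2.** *Suppose the sample is accurate, $|J|<k$, and Complete is given the true rows $\hat m_j=m_j$ for $j\in J$. Let $|S|\le d$, and suppose $V_{J\cup\{i\}}=V_J$ for every $i\in S\setminus J$. Then the output satisfies $\operatorname{err}(S)\le\tau$.*

*Proof.* For $i\in S\setminus J$ we have $m_i\odot V_J\subseteq V_{J\cup\{i\}}=V_J$. Starting from $m_{R\cap J}\in V_J$ and multiplying by the remaining rows one at a time, we obtain
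$$m_R\in V_J\qquad\text{for all }R\subseteq J\cup S.\tag{1}$$

*The weights.* In Step 1, the true $\pi$ is a candidate with objective value at most $\eta$. So $\hat\pi$ also has value at most $\eta$, and $|\langle\hat\pi-\pi,m_T\rangle|\le2\eta$ for all $T\subseteq J$. By (1) and Lemma 2.1, $|\langle\hat\pi-\pi,m_R\rangle|\le2B\eta$ for all $R\subseteq J\cup S$. Since the sample is accurate,
$$\big|\langle\hat\pi,m_R\rangle-\tilde{\mathbb E}[x_R]\big|\le3B\eta\qquad\text{for all }R\subseteq J\cup S.\tag{2}$$

*The rows.* Fix $i\in S\setminus J$. The true row $m_i$ is a candidate in Step 2 by (1), and its objective value is at most $3B\eta$ by (2). So $\hat m_i$ also has value at most $3B\eta$, and the difference $z=\hat m_i-m_i$ satisfies
$$|\langle\hat\pi\odot z,m_T\rangle|=\big|\langle\hat\pi,\hat m_i\odot m_T\rangle-\langle\hat\pi,m_i\odot m_T\rangle\big|\le6B\eta\qquad\text{for all }T\subseteq J.$$
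Both rows lie in $V_J\cap\Sigma^k$, so $z$ is an integer vector in $V_J$ with $\|z\|_\infty\le2$. Using $\hat\pi\ge0$, and then Lemma 2.1 with $c=\hat\pi\odot z$ and $v=z$, we get
$$\langle\hat\pi,|\hat m_i-m_i|\rangle\le\langle\hat\pi,z\odot z\rangle=\langle\hat\pi\odot z,z\rangle\le12B^2\eta.\tag{3}$$

*The moment on $S$.* All entries of $m$ and $\hat m$ lie in $[-1,1]$. Replacing one factor at a time therefore gives the entrywise inequality $|\hat m_S-m_S|\le\sum_{i\in S\setminus J}|\hat m_i-m_i|$. By (2) and (3),
$$\operatorname{err}(S)\le\langle\hat\pi,|\hat m_S-m_S|\rangle+3B\eta\le12dB^2\eta+3B\eta\le\tau.\qquad∎$$

### 3.3 Searching for the Rows to Guess

The learner draws a single sample of size
$$N=\big\lceil2\eta^{-2}\ln\big(2(n+1)^{k+d}/\delta\big)\big\rceil=k^{O(k)}\epsilon^{-2}\log(n/\delta)$$
and calls the following procedure with $J=\emptyset$. It reports failure if the recursion ends without an output.

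> **Algorithm 2: Search**
>
> Input: a set $J\subseteq[n]$ and rows $\hat m_j\in\Sigma^k$ for $j\in J$.
>
> 1. Run Complete on the input to obtain $(\hat\pi,\hat m)$.
> 2. If $\operatorname{err}(S)\le\tau$ for all $S$ with $|S|\le d$, output $(\hat\pi,\hat m)$ and halt the entire search.
> 3. Otherwise fix one $S$ with $|S|\le d$ and $\operatorname{err}(S)>\tau$. If $|J|\le k-2$, then for each $i\in S\setminus J$ and each $u\in\Sigma^k$, call Search on $J\cup\{i\}$, keeping the rows in $J$ and taking $u$ as row $i$.

*Proof of Theorem 1.1.* There are at most $(n+1)^{k+d}$ subsets of $[n]$ of size at most $k+d$. By Hoeffding's inequality and a union bound, the sample is accurate with probability at least $1-\delta$. Assume that it is.

*Any output is close to $\mathcal D$.* An output is a mixture of $k$ subcubes whose moments of degree at most $d$ are within $\tau+\eta\le2\tau$ of those of $\mathcal D$. By Lemma 3.1, its distance from $\mathcal D$ is at most $2B\tau=\epsilon$.

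*There is an output.* Suppose not. Say that a call is *faithful* if its input rows are the true rows and $\dim V_J\ge|J|+1$. The initial call is faithful, because $V_\emptyset$ is spanned by $\mathbf 1$. Take a faithful call with $|J|$ as large as possible, and let $S$ be the set it fixes in Step 3. Since $\operatorname{err}(S)>\tau$, Lemma 3.2 gives an $i\in S\setminus J$ with $V_{J\cup\{i\}}\supsetneq V_J$. Hence
$$k\ge\dim V_{J\cup\{i\}}\ge|J|+2.$$
So this call does recurse, and its child with this $i$ and $u=m_i$ is faithful. This contradicts the maximality of $|J|$.

*Running time.* The recursion has depth at most $k-1$ and branching at most $d\,3^k$, so there are $2^{O(k^2)}$ calls. Each call computes at most $2^k(n+1)+(n+1)^d$ empirical moments, each by one pass over the sample. It solves one linear program with $k+1$ variables, $O(2^k)$ constraints and $O(\log N)$-bit coefficients. It then evaluates $\operatorname{err}$ at most $6^kn+(n+1)^d$ times. A call thus takes time $2^{O(k)}n^{O(d)}N$, and the total is $2^{O(k^2)}n^{O(\log k)}\epsilon^{-2}\log(1/\delta)$. ∎

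### 3.4 Comparison to Chen and Moitra's Algorithm

Besides Lemma 3.1, we take three ideas from [CM19]: fitting first the weights and then each remaining row, controlling noise by Cramer's rule, and using a violated moment to locate a useful coordinate. The closure argument behind (1) appears in [CM19, Section 3.2]. It also appears in Gordon and Schulman [GS21, Section 2], who use it to show that if $V_{[n]}=\mathbb{R}^k$, then $V_J=\mathbb{R}^k$ for some $J$ with $|J|\le k-1$.

The difference lies in how progress is measured. Chen and Moitra first build a family of products $m_T$ whose independence is certified using the coordinates *outside* $J$. Their violated moment contains a coordinate whose removal, together with $J$, makes the rank on the outside drop. They condition on a small set containing these coordinates and recursively learn every conditional distribution, each of which has fewer components.

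Our violated moment contains a coordinate that makes the rank *inside* $J$ rise, and we add it to $J$. This works because restricting Step 2 of Complete to $V_J$ makes Lemma 3.2 valid for every $J$ with $|J|<k$, with no assumption on rank or on the weights. As a result, the following parts of [CM19] are not needed:

- the reduction to full-rank realizations (Section 2.2);
- the construction of certified, locally maximal bases (Sections 2.3, 3.2 and 3.4);
- the gaps between small and large weights, and the separate noisy versions of the basis and fitting lemmas (Section 3.5 and Appendix B);
- conditioning, rejection sampling, sampling trees and hypothesis selection (Appendices A and B).

The absence of conditioning is also why our output has only $k$ components.

## Appendix A Application to Stochastic Decision Trees

*Proof of Corollary 1.3.* We adapt the reduction in [CM19, Appendix D]. Given that a particular leaf is reached, the label $b$ is fixed and the input $x$ is uniform on the subcube determined by the bits read on the way. So the joint distribution $\mathcal D$ of $(x,b)$ is a mixture of $k$ subcubes in dimension $n+1$.

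Use Theorem 1.1 to find $\mathcal D'$ with $d_{TV}(\mathcal D,\mathcal D')\le\epsilon/2$, and output $h(x)=\arg\max_b\mathcal D'(x,b)$. This classifier is optimal under $\mathcal D'$. If $h^*$ is the optimal classifier under $\mathcal D$, then
$$\Pr_{\mathcal D}[h(x)\ne b]\le\Pr_{\mathcal D'}[h(x)\ne b]+\frac\epsilon2\le\Pr_{\mathcal D'}[h^*(x)\ne b]+\frac\epsilon2\le\Pr_{\mathcal D}[h^*(x)\ne b]+\epsilon.\qquad∎$$
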